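# Cognitive Interference Channels with Confidential Messages and Delayed Cognition

Claude

*Autonomous unpublished manuscript*

**Abstract.** The cognitive interference channel with confidential messages has a single-letter capacity-equivocation region when the cognitive transmitter is given the primary message in advance. We ask how far this assumption can be weakened. Suppose that the cognitive transmitter only observes the primary channel input, noiselessly and with a delay of $d$ symbols. For $d=0$, the known formula survives with one additional constraint. For every $d\ge1$, no formula with a fixed number of channel uses and bounded auxiliary alphabets gives the capacity-equivocation region of all discrete memoryless channels. The same holds for the secrecy capacity region and for the capacity region without secrecy. The proof uses an explicit family of channels with input alphabets of sizes two and four. On this family we determine the asymptotics of certain boundary points and find that they contain the integer part of a ratio of logarithms.

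## I. Introduction

A cognitive radio can assist a primary link, and hide its own message from the primary receiver, because it knows what the primary transmitter will send. Liang, Somekh-Baruch, Poor, Shamai and Verdú [1], [2] quantified this advantage. In their model, transmitter 1 knows message 1 and transmitter 2 knows messages 1 and 2. Receiver 2 decodes both messages. Receiver 1 decodes message 1 and eavesdrops on message 2. They obtained single-letter formulas for the capacity-equivocation region, the secrecy capacity region and the capacity region of every discrete memoryless channel.

A radio that learns by listening does not have message 1 in advance. We therefore let transmitter 2 observe the input of transmitter 1 with a delay of $d$ symbols, which is *cribbing* in the sense of Willems and van der Meulen [3]. The rest of the model, including the deterministic primary encoder, is unchanged.

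In this paper, we show that the results of [1] extend to $d=0$ and no further. For each $d\ge1$, none of the three regions has a finite-letter formula with bounded auxiliary alphabets that is valid for all channels. The obstruction is an integer-valued quantity in the capacity itself. In our example, transmitter 2 repeats a bit when it learns that the bit was blocked, and after some number of failures moves it to a small public link. We prove that no code, linear or not, can asymptotically improve on this rule with the best integer threshold.

We note that Bross, Steinberg and Tinguely [4] studied the model of [1] with a cribbing encoder. They gave an inner bound on the rate-equivocation region and proved it tight under a degradedness condition. To our knowledge the general case has remained open. Our result shows that it has no solution of the customary form.

We also note that negative results are known for networks with many terminals [5], [6], whereas our channel has two transmitters and two receivers. The bound on auxiliary alphabets matters: without it, single-letter descriptions exist for general networks [7] and for the broadcast channel [8]. We use o-minimality to exclude formulas. Khan [9] recently used it to show that a single-user capacity is piecewise analytic. Retransmitting overheard symbols is a familiar idea for channels with delayed state information [10], [11], and our converse uses auxiliary receivers in the spirit of [12]. The new ingredient is a hierarchy of such receivers, which yields the inequality in Lemma 3.

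Section II defines the model. Section III gives the example and the main results, and Section IV proves the converse. Section V treats cribbing without delay.

## II. Channel Model

The channel $p(y,z|x_1,x_2)$ is memoryless with finite alphabets. Receiver 1 observes $Y$ and receiver 2 observes $Z$. Logarithms are to base 2, and $h$ is the binary entropy function.

**Definition 1.** A $(2^{nR_1},2^{nR_2},n)$ code with delay $d\ge0$ has independent uniform messages $W_1,W_2$ and encoders
$$X_1^n=f_1(W_1),\qquad X_{2,i}=f_{2,i}(W_2,T,X_1^{i-d}).$$
Here $T$ is private randomness, independent of the messages, which may be taken finite. Receiver 1 estimates $W_1$ from $Y^n$, and receiver 2 estimates $(W_1,W_2)$ from $Z^n$.

A triple $(R_1,R_2,R_{2e})$ is achievable if there are such codes with vanishing average error probability and $\liminf \frac1nH(W_2|Y^n)\ge R_{2e}$.

**Definition 2.** The *capacity-equivocation region* $\mathscr C_d$ is the closure of the set of achievable triples. The *secrecy capacity region* and the *capacity region* are
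$$\mathcal C_{s,d}=\{(R_1,R_2):(R_1,R_2,R_2)\in\mathscr C_d\},\qquad C_d=\{(R_1,R_2):(R_1,R_2,0)\in\mathscr C_d\}.$$

**Definition 3.** Fix the channel alphabets. A region has a *finite-letter formula* if the statement "the rate tuple lies in the region of the channel $p$" is equivalent to a first-order formula in the rates and the entries of $p$. The formula may use real constants, $+$, $\times$, $<$, $\exp$, logical connectives and quantifiers over real numbers.

This definition covers every expression in the entropies of finitely many random variables whose alphabets are bounded in terms of the channel alphabets. It allows any fixed number of channel uses, Markov constraints, unions and intersections over distributions, closures and convex hulls. By the support lemma, it covers the discrete memoryless formulas of [1].

We use **Wilkie's theorem** [13]: *every subset of $\mathbb R$ defined by such a formula is a finite union of points and intervals.*

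## III. Main Results

For $c>0$ and $0\le\epsilon\le1-c$, define a channel $\Pi_{c,\epsilon}$ as follows. The inputs are
$$X_1=S\in\{0,1\},\qquad X_2=(X,X')\in\{-1,+1\}^2 .$$
The channel noise is a pair $\Theta=(\Theta',\Theta'')$ of independent variables. The first is Bernoulli$(c)$. The second takes the values *tap*, *erase* and *plain* with probabilities $c$, $\epsilon$ and $1-c-\epsilon$. Put
$$B=(1-S)X,\qquad E=\mathbf 1\{\Theta''=\text{tap}\}\,SX,\qquad M=\Theta'X'.$$
Let $\tilde S$ be an erasure symbol if $\Theta''=\text{erase}$, and let $\tilde S=S$ otherwise. The outputs are
$$Y=(\Theta,\tilde S,E,M),\qquad Z=(\Theta,S,B,M).$$

Thus $X$ reaches receiver 2 unless it is *blocked* by $S=1$. Receiver 1 taps a blocked symbol with probability $c$, and transmitter 2 never learns whether this happened. The input $X'$ feeds a public link of capacity $c$.

We begin with an inner bound.

**Lemma 1.** *Let $d,k\ge1$ be integers, $0<q\le1/4$ and $0<c<q^k/k$.*

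*(a) For $\Pi_{c,0}$, the pair $(h(q),\,1-q-cq+kc^2)$ lies in $\mathcal C_{s,d}$.*

*(b) For $\Pi_{c,\epsilon}$ with $\epsilon h(q)<kc^2$, the pair $(h(q),\,1-q+c)$ lies in $C_d$.*

*Proof.* Fix a small $\gamma>0$ and let $n$ be a large multiple of $kd$. Put $w=\lfloor nq\rfloor$ and $m=\lfloor n(c-\gamma)\rfloor$. Divide the positions $1,\dots,n$ into $d$ *threads* by their residues modulo $d$, and divide each thread into windows of $k$ successive positions.

Let $\mathcal S$ be the set of binary words of length $n$ and weight $w$ that have at least $m$ all-one windows. Under the i.i.d. Bernoulli$(q)$ law, weight $w$ has at least inverse polynomial probability. Having fewer than $m$ all-one windows has exponentially small probability, since $c<q^k/k$. Hence $|\mathcal S|=2^{nh(q)+o(n)}$.

We use $N+1$ blocks of length $n+d$. In block $b$, transmitter 1 sends a word $s_b\in\mathcal S$ followed by $d$ zeros. Its message is $(s_1,\dots,s_N)$, and $s_0=s_{N+1}$ is a fixed word.

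Transmitter 2 sends a stream of data bits on $X$. Each thread holds one bit and sends it at the positions of that thread. By the thread's next position, the transmitter knows whether the bit was blocked, and acts as follows.

- If the bit was not blocked, the thread takes a new bit.
- If the bit has been blocked $k$ times and the block's *queue* has fewer than $m$ entries, the bit joins the queue and the thread takes a new bit.
- Otherwise the thread repeats the bit.

The final $d$ positions deliver the last bit of each thread. Until the queue is full, every all-one window adds a bit to it. The queue therefore ends with exactly $m$ bits, which together occupied $km$ blocked positions. Each block carries $\nu=n-w+d+m$ data bits.

The queue of block $b$ is sent on $X'$ in block $b+1$, using an erasure code with vanishing maximal error probability. Both receivers decode it. Block $N+1$ carries fixed data bits on $X$. Receiver 2 observes $S$, so it can follow the rule above and recover all the data.

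*(a)* Receiver 1 also observes $S$ and so recovers $W_1$. Regard the data as a vector $\Omega\in\mathbb F_2^{N\nu}$. Given $S$ and $\Theta$, receiver 1's output is a function of the coordinates of $\Omega$ in the set $\mathcal I$ of queued or tapped bits. The set $\mathcal I$ depends only on $S$ and $\Theta$. With probability tending to one,
$$|\mathcal I|\le N[m+c(w-km)+\gamma n].$$

We apply coset coding [14]. Let $r=\lfloor N[\nu-m-c(w-km)-2\gamma n]\rfloor$. For a uniformly random binary $r\times N\nu$ matrix $\mathsf H$, the columns outside $\mathcal I$ have rank $r$ with probability tending to one. Fix a matrix for which this remains true.

Transmitter 2 draws $\Omega$ uniformly subject to $\mathsf H\Omega=W_2$, so that $\Omega$ is uniform. Whenever the rank condition holds, $W_2$ is uniform given receiver 1's output. The leakage is therefore $o(n)$. Letting $n\to\infty$, and then $N\to\infty$ and $\gamma\to0$, proves (a).

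*(b)* Now the data form the message $W_2$. For each block $b$ and each $s\in\mathcal S$, draw an independent uniform word $\xi_b(s)\in\{\pm1\}^n$. Transmitter 2 multiplies its first $n$ symbols $X$ in block $b$ by $\xi_b(s_{b-1})$. It knows $s_{b-1}$ in time, and receiver 2 can undo the multiplication.

Receiver 1 decodes backwards. Suppose that it knows $s_{b+1}$. It then knows the positions and values of the queued bits of block $b+1$. Its taps at those $km$ positions reveal $ckm+o(n)$ coordinates of $\xi_{b+1}(s_b)$.

In block $b$, with high probability, $\epsilon n+o(n)$ positions of $s_b$ are erased, and $\epsilon qn+o(n)$ of them contain ones. Since all codewords have weight $w$, at most $2^{n\epsilon h(q)+o(n)}$ candidates for $s_b$ remain. Each wrong candidate matches the revealed coordinates with probability $2^{-ckm+o(n)}$. The error probability thus vanishes if $\epsilon h(q)<kc(c-\gamma)$. Fixing good words $\xi_b(s)$ and taking the same limits proves (b). ∎

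The next theorem shows that this scheme is asymptotically optimal. Define
$$R_s(q,c)=\max\{R_2:(h(q),R_2)\in\mathcal C_{s,d}\text{ for }\Pi_{c,0}\},$$
$$\epsilon^*(q,c)=\sup\{\epsilon:(h(q),1-q+c)\in C_d\text{ for }\Pi_{c,\epsilon}\}.$$

**Theorem 1.** *Fix $d\ge1$ and a non-integer $\kappa>1$, and let $c=q^\kappa$. As $q\to0$,*
$$R_s(q,c)=1-q-cq+(\lfloor\kappa\rfloor+o(1))\,c^2,\tag{1}$$
$$\epsilon^*(q,c)\,h(q)=(\lfloor\kappa\rfloor+o(1))\,c^2.\tag{2}$$

*Proof.* The lower bounds follow from Lemma 1 with $k=\lfloor\kappa\rfloor$, because $q^\kappa<q^k/k$ for small $q$. The upper bounds are proved in Section IV. ∎

The integer part has a simple explanation. Bits that are blocked $j$ times occur at a rate of about $q^j$. A public link of capacity $q^\kappa$ can therefore be filled with bits blocked $\lfloor\kappa\rfloor$ times, but not with bits blocked more often.

Our main result follows.

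**Theorem 2.** *For every fixed $d\ge1$, none of $\mathscr C_d$, $\mathcal C_{s,d}$ and $C_d$ has a finite-letter formula. This remains true if the formula need only be correct on the channels $\Pi_{c,\epsilon}$, which have $|\mathcal X_1|=2$, $|\mathcal X_2|=4$ and fixed output alphabets.*

*Proof.* The transition probabilities of $\Pi_{c,\epsilon}$ are polynomials in $c$ and $\epsilon$. A formula for $\mathcal C_{s,d}$ would therefore define the function $R_s$, and hence the set
$$\left\{\kappa>1:\ \exists q_0>0\ \ \forall q\in(0,q_0),\ \ \frac{R_s(q,q^\kappa)-(1-q-q^{\kappa+1})}{q^{2\kappa}}<\kappa-\frac12\right\}.$$
By (1), for every integer $k\ge1$ this set contains $(k+\frac12,k+1)$ and is disjoint from $(k,k+\frac12)$. This contradicts Wilkie's theorem.

The same argument with (2) applies to $C_d$. A formula for $\mathscr C_d$ would give formulas for both of the other regions. ∎

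**Corollary 1.** *Let $d\ge1$. Every inner or outer bound on one of the three regions that uses a fixed number of channel uses and finitely many auxiliaries with bounded alphabets is loose for some channel $\Pi_{c,\epsilon}$.*

**Remark 1.** The example is degraded for each value of the primary input. When $S=0$, $Y$ is a function of $Z$. When $S=1$, $Z$ is a function of $(Y,S)$. Thus each value of $x_1$ satisfies one of the two degradedness conditions in Corollaries 3 and 4 of [1].

**Remark 2.** Theorem 2 concerns formulas that are valid across channels, as those of [1] are. It does not assert that the region of one particular channel has no formula, or that the regions are uncomputable.

## IV. Converse for Delayed Cribbing

Throughout this section, $0<q\le1/4$ and $S^n$ is an arbitrary random binary word. Let $D$ be the relative entropy of its law with respect to the i.i.d. Bernoulli$(q)$ law.

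### A. Two inequalities

**Lemma 2.** *If each $r_i\in[0,1]$ is a function of $S^{i-1}$, then*
$$\mathbb E\sum_iS_ir_i\le4q\,\mathbb E\sum_i(1-S_i)r_i+D.$$

*Proof.* For $r\in[0,1]$ we have $q2^r+(1-q)2^{-4qr}\le1$. Indeed, the left side is convex in $r$, equals 1 at $r=0$, and is at most $2q+(1-q)(1-2q)\le1$ at $r=1$.

Let $\Lambda=\sum_i[S_i-4q(1-S_i)]r_i$. Successive conditioning shows that $2^\Lambda$ has mean at most 1 under the i.i.d. law. The variational inequality for relative entropy then gives $\mathbb E\Lambda\le D$. ∎

The next lemma is the main step. Suppose that the unblocked symbols have nearly full entropy. Then one bit of side information, even if chosen with hindsight, determines at most about $k$ blocked symbols, apart from $O(q^{k+1}n)$ exceptions.

**Lemma 3.** *For every integer $k\ge1$ and every $\delta>0$, there is a constant $K=K(k,\delta)$ with the following property. Let $\Omega$ be a finite random variable independent of $S^n$. Let $X_i\in\{\pm1\}$ be a function of $(\Omega,S^{i-1})$, and put*
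$$B_i=(1-S_i)X_i,\qquad\sigma=\mathbb E\sum_i(1-S_i)-H(B^n|S^n)\ge0.$$
*For any finite random variable $G$ jointly distributed with $(\Omega,S^n)$, define*
$$\Gamma=\sum_s\Pr\{S^n=s\}\sum_{i:\,s_i=1}\big[1-H(X_i|G,S^n=s)\big].$$
*Then*
$$\Gamma\le(k+\delta)\,I(\Omega;G|S^n)+K\,(q^{k+1}n+\sigma+D).\tag{3}$$

*Proof.* Choose $\eta\in(0,1/3)$ with $k/(1-3\eta)\le k+\delta$, and let $L=\lceil k/\eta^3\rceil$. Until Step 4, everything is conditioned on $S^n=s$. Put $A=\{i:s_i=1\}$.

*Step 1: auxiliary receivers.* We construct $k$ receivers. All of them see the unblocked symbols. At a blocked position, the first sees the symbol itself, and each later one sees a noisy version of its predecessor's prediction of that symbol.

Formally, define recursively in $i$, for $1\le j\le k$,
$$F_i^{(j)}=\Big(B^{i-1},\ \big(\zeta_a^{(l)}:a\in A,\ a<i,\ j-1\le l\le k-1\big)\Big),$$
$$\mu_i^{(0)}=X_i,\qquad\mu_i^{(j)}=\mathbb E[X_i|F_i^{(j)}].$$
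For $a\in A$ and $0\le l\le k-1$, let $\zeta_a^{(l)}$ be the average of $L$ random signs, each with conditional mean $\mu_a^{(l)}$. Given $(\Omega,G,F_a^{(1)})$, all $kL$ signs drawn at time $a$ are independent. In particular, $\zeta_a^{(0)}=X_a$.

Each $F_i^{(j+1)}$ is a function of $F_i^{(j)}$, so the tower property gives
$$\mathbb E[\zeta_a^{(j-1)}|F_a^{(j)}]=\mu_a^{(j)}.\tag{4}$$
Define
$$r_i^{(j)}=\mathbb E\Big[1-h\Big(\tfrac{1+\mu_i^{(j)}}2\Big)\Big].$$
Then $r_i^{(0)}=1$, and $r_i^{(j)}=1-H(X_i|F_i^{(j)})$ for $j\ge1$. These numbers are nonincreasing in $j$. They are defined for every $s\in\{0,1\}^n$ and depend only on $s^{i-1}$, because the encoder is strictly causal and $\Omega$ is independent of $S^n$.

Let $I_{a,j}=I(G;\zeta_a^{(j-1)}|F_a^{(j)})$. The chain rule and the Markov chain $G-\Omega-F_{n+1}^{(j)}$ give, for each $j$,
$$\sum_{a\in A}I_{a,j}\le I(G;F_{n+1}^{(j)})\le I(G;\Omega).\tag{5}$$

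*Step 2: a telescoping bound.* Fix $a\in A$ and put
$$\beta=\mathbb E[X_a|G],\qquad\beta'=(1-\eta)\beta,\qquad g_a=1-H(X_a|G)=\mathbb E\log(1+\beta X_a),$$
$$\phi_j=\mathbb E\log(1+\beta'\mu_a^{(j)}).$$
Pinsker's inequality gives
$$\tfrac{\log e}{2}\,\mathbb E\beta^2\le g_a,\qquad\tfrac{\log e}{2}\,\mathbb E(\mu_a^{(k)})^2\le r_a^{(k)}.\tag{6}$$

By (4), for every value of $(G,F_a^{(j)})$, the function
$$x\mapsto\Pr\{\zeta_a^{(j-1)}=x\,|\,F_a^{(j)}\}\,\frac{1+\beta'x}{1+\beta'\mu_a^{(j)}}$$
is a probability distribution. Comparing it with the true conditional law of $\zeta_a^{(j-1)}$ yields
$$I_{a,j}\ge\mathbb E\log(1+\beta'\zeta_a^{(j-1)})-\phi_j.$$

Given $(\Omega,G,F_a^{(1)})$, the variable $\zeta_a^{(j-1)}$ has mean $\mu_a^{(j-1)}$ and variance at most $1/L$. On $[-1,1]$, the second derivative of $\ln(1+\beta'x)$ is at least $-\beta^2/\eta^2$. Taylor's theorem and (6) therefore give
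$$I_{a,j}\ge\phi_{j-1}-\phi_j-\frac{g_a}{\eta^2L}.$$
Summing over $j$, we obtain $\sum_jI_{a,j}\ge\phi_0-\phi_k-\eta g_a$.

By concavity, $\phi_0\ge(1-\eta)g_a$. Using $\ln(1+x)\le x$, the inequality $\beta'\mu\le\eta\beta^2/2+\mu^2/(2\eta)$ and (6), we also have $\phi_k\le\eta g_a+r_a^{(k)}/\eta$. Hence
$$(1-3\eta)g_a\le\sum_{j=1}^kI_{a,j}+\frac{r_a^{(k)}}\eta.\tag{7}$$

*Step 3: predictability of unblocked symbols.* Put
$$\alpha_j=\sum_{a\in A}r_a^{(j)},\qquad\rho_j=\sum_{i\notin A}r_i^{(j)},\qquad\sigma_s=n-|A|-H(B^n).$$
Fix $1\le j\le k$ and write $O_a=(\zeta_a^{(l)})_{l=j-1}^{k-1}$. We expand $H(B^n,(O_a)_{a\in A})$ in two ways. In time order, it equals
$$n-|A|-\rho_j+\sum_{a\in A}H(O_a|F_a^{(j)}).$$
Expanding $B^n$ first, and using that $B^n$ is a function of $\Omega$, it is at least
$$H(B^n)+\sum_{a\in A}H(O_a|\Omega,F_a^{(1)}).$$
Therefore
$$\rho_j\le\sigma_s+\sum_{a\in A}I(O_a;\Omega,F_a^{(1)}|F_a^{(j)}).$$

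Each term of the last sum is at most the expected relative entropy between the conditional law of $O_a$ given $(\Omega,F_a^{(1)})$ and the law that $O_a$ would have if all its signs were fair. By data processing, this is at most $L\sum_{l=j-1}^{k-1}r_a^{(l)}\le kLr_a^{(j-1)}$. Thus
$$\rho_j\le\sigma_s+kL\,\alpha_{j-1}.\tag{8}$$

*Step 4: each level gains a factor of $q$.* We now average over $s$. Lemma 2 applies to $r_i^{(j)}$. It gives $\mathbb E\alpha_0\le4qn+D$ and, by (8),
$$\mathbb E\alpha_j\le4q\,\mathbb E\rho_j+D\le4kLq\,\mathbb E\alpha_{j-1}+\sigma+D,\qquad1\le j\le k.$$
By induction, $\mathbb E\alpha_k\le K'(q^{k+1}n+\sigma+D)$, where $K'$ depends only on $k$ and $L$.

Finally, sum (7) over $a\in A$, apply (5), and average over $s$. This gives
$$(1-3\eta)\Gamma\le kI(\Omega;G|S^n)+\mathbb E\alpha_k/\eta,$$
which proves (3). ∎

### B. The upper bounds in Theorem 1

Let $k=\lfloor\kappa\rfloor$, fix $\delta>0$, and take $K$ from Lemma 3. For now, $q$ and $c=q^\kappa$ are fixed and the $o(\cdot)$ terms refer to $n\to\infty$.

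Consider codes with delay $d\ge1$ whose rates tend to $(h(q),R_2)$ and whose error probabilities tend to zero. For the secrecy bound, we may also assume that $I(W_2;Y^n)=o(n)$. Put
$$\Omega=(W_2,T),\qquad G=(\Theta^n,M^n,E^n),\qquad\bar q=\frac1n\sum_i\mathbb ES_i,\qquad u=\bar q-q.$$
We write $H_*$ and $I_*$ for quantities conditioned on $(S^n,\Theta^n)$, and omit the superscript $n$ inside them.

The outputs depend on $W_1$ only through $S^n$, so Fano's inequality gives $H(S^n)\ge nh(q)-o(n)$. With $\lambda=\log\frac{1-q}q$, it follows that
$$0\le D=n[h(q)+\lambda u]-H(S^n)\le n\lambda u+o(n).\tag{9}$$
In particular, $u\ge-o(1)$. Also,
$$nR_2-o(n)\le I_*(W_2;B,M),\qquad H_*(B)=n(1-\bar q)-\sigma,\qquad H_*(M)\le nc.\tag{10}$$

Condition on $S^n=s$ and let $s_a=1$. The variable $\Theta''_a$ is independent of $X_a$, $E^{a-1}$, $M^n$ and the other noise variables jointly. Hence
$$H(E_a|E^{a-1},M^n,\Theta^n)=c\,H(X_a|E^{a-1},M^n,\Theta^n)\ge c\,H(X_a|G).$$
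Summing over $a$ and averaging over $s$ gives
$$H_*(E|M)\ge c\,(n\bar q-\Gamma).\tag{11}$$
Since $I(\Omega;G|S^n)\le H_*(M,E)\le nc(1+\bar q)$, Lemma 3 gives
$$\Gamma\le(k+\delta)nc(1+\bar q)+K(q^{k+1}n+\sigma+D).\tag{12}$$

*Proof of the upper bound in (2).* Here $R_2=1-q+c$. By (10),
$$nu+\sigma+[nc-H_*(M)]\le o(n).$$
Together with (9), this shows that $nu$, $\sigma$, $D$ and $nc-H_*(M)$ are all $o(n)$.

Receiver 1 decodes $W_1$. By subadditivity of entropy, concavity of $h$ and (11),
$$\begin{aligned}nh(q)-o(n)&\le I(S^n;Y^n)=H(Y^n|\Theta^n)-H_*(M,E)\\&\le n[(1-\epsilon)h(\bar q)+c\bar q+c]-[nc+c(n\bar q-\Gamma)]+o(n).\end{aligned}$$
Thus $n\epsilon h(q)\le c\Gamma+o(n)$, and (12) yields
$$\epsilon h(q)\le c^2\big[(k+\delta)(1+q)+Kq^{k+1-\kappa}\big].$$
Since $\kappa<k+1$, letting $q\to0$ and then $\delta\to0$ proves the bound.

*Proof of the upper bound in (1).* Here $\epsilon=0$, and we may assume that $R_2\ge1-q-cq$. Reliability and secrecy give
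$$\begin{aligned}nR_2-o(n)&\le I_*(W_2;B,M)-I_*(W_2;E,M)\\&=H_*(B|M)-H_*(E|M)+H_*(E|M,W_2)-H_*(B|M,W_2)\\&\le H_*(B)-H_*(E|M)+H_*(E|B,W_2).\end{aligned}\tag{13}$$

The last term accounts for any gain from stochastic encoding. To bound it, let $v_i=H(X_i|B^{i-1},W_2,S^n=s)$, which depends only on $s^{i-1}$. Then
$$H_*(E|B,W_2)\le c\,\mathbb E\sum_iS_iv_i,\qquad H_*(B|W_2)=\mathbb E\sum_i(1-S_i)v_i.$$
By (10),
$$H_*(B|W_2)\le H_*(B,M)-I_*(W_2;B,M)\le n(1-\bar q+c-R_2)+o(n)\le2nc+o(n).$$
Lemma 2 therefore gives $H_*(E|B,W_2)\le8nqc^2+cD+o(n)$.

Substituting this bound and (9)–(12) into (13), we obtain
$$\begin{aligned}R_2\le{}&1-q-cq+c^2\big[(k+\delta)(1+q)+8q+Kq^{k+1-\kappa}\big]\\&-(1-cK)\frac\sigma n-u\big[1+c-(k+\delta)c^2-(K+1)c\lambda\big]+o(1).\end{aligned}$$
For small $q$, both $1-cK$ and the last bracket are positive. Since $\sigma\ge0$ and $u\ge-o(1)$, the second line is at most $o(1)$. Letting $n\to\infty$, then $q\to0$, and then $\delta\to0$ completes the proof of Theorem 1. ∎

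## V. Cribbing Without Delay

We finally show that Theorem 2 fails for $d=0$. The proof combines the superposition scheme of [1] with the Shannon strategies and backward decoding of [3]. These tools were applied to secrecy in the cribbing multiple access channel in [15].

**Theorem 3.** *For every discrete memoryless channel, $\mathscr C_0$ is the union, over distributions $p(u,x_1,v)p(x_2|v)p(y,z|x_1,x_2)$, of the nonnegative triples satisfying*
$$\begin{aligned}R_1&\le\min\{I_0,\ H(X_1)\},&R_2&\le I(U,V;Z|X_1),\\R_1+R_2&\le I_0+I_Z,&R_{2e}&\le\min\{R_2,\ I_Z-I_Y\},\end{aligned}$$
*where*
$$I_0=\min\{I(U,X_1;Y),I(U,X_1;Z)\},\quad I_Z=I(V;Z|U,X_1),\quad I_Y=I(V;Y|U,X_1).$$

This is the region of [1, Corollary 1] with the added constraint $R_1\le H(X_1)$. The usual support-lemma argument, applied for each value of $x_1$, bounds the alphabets of $U$ and $V$ without changing $p(x_1)$.

*Proof. Converse.* View the code as a broadcast code with input $(X_1,X_2)$, common message $W_1$ and confidential message $W_2$. Let $J$ be a uniform time index, and put
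$$U=(J,W_1,Z^{J-1},Y_{J+1}^n),\qquad V=(U,W_2),$$
with inputs and outputs taken at time $J$. Then $X_1$ is a function of $U$. The converse of Csiszár and Körner [16] with these auxiliaries gives, up to $o(1)$, the bounds $R_1\le I_0$, $R_1+R_2\le I_0+I_Z$ and $R_{2e}\le\min\{R_2,I_Z-I_Y\}$.

The remaining bounds follow from Fano's inequality:
$$nR_2-o(n)\le\sum_iI(W_2;Z_i|W_1,Z^{i-1})\le nI(U,V;Z|X_1),$$
$$nR_1-o(n)\le H(X_1^n)\le nH(X_1).$$

*Achievability.* Take independent pairs $(U_x,V_x)\sim p(u,v|x)$, one for each $x\in\mathcal X_1$, and independent of $X_1$. Put $\bar U=(U_x)_x$ and $\bar V=(V_x)_x$. Given $\bar V$ and the current symbol $X_1$, transmitter 2 draws $X_2$ from $p(x_2|V_{X_1})$. Replacing $(U,V)$ by $(\bar U,\bar V)$ changes none of the quantities in the theorem.

Fix a triple satisfying the inequalities and a small $\delta>0$. Set
$$r_1=(1-\delta)R_1,\qquad r_U=(1-\delta)(R_2-I_Z)^+,\qquad r_V=(1-\delta)I_Z.$$
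For each of $N+1$ blocks, independently generate a codebook $x_1^n(m)$ and a superposition codebook $\bar u^n(m',l)$, $\bar v^n(m',l,j)$. The indices $m,m'$ have rate $r_1$, and $l,j$ have rates $r_U,r_V$.

Block $b$ uses $x_1^n(m_b)$ and $\bar v^n(m_{b-1},l_b,j_b)$, with $m_0=m_{N+1}=1$. The $n(1-\delta)R_2$ bits of message 2 in that block fill $l_b$ and the leading bits of $j_b$. Any remaining bits of $j_b$ are random. Transmitter 2 identifies $m_b$ at the end of block $b$ if $r_1<H(X_1)$.

Both receivers decode backwards. Knowing $m_b$, a receiver tests each candidate for $m_{b-1}$ in two ways: against the $x_1$ codeword in block $b-1$, and against the superposition codewords in block $b$. These tests use independent codebooks. By the packing lemma, receiver 1 finds $m_{b-1}$ if
$$r_1+r_U<I(X_1;Y)+I(U;Y|X_1).$$
Receiver 2 finds $(m_{b-1},l_b,j_b)$ if
$$r_1+r_U+r_V<I(U,V,X_1;Z),\qquad r_U+r_V<I(U,V;Z|X_1),\qquad r_V<I_Z.$$
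Each condition either holds by the choice of rates or has left side zero and is not needed.

For secrecy, reveal all $m_b$ and $l_b$ to receiver 1, which makes the blocks independent. Write $j_b=(j',j'')$, where $j''$ consists of the last $n(1-\delta)I_Y$ bits. Averaged over codebooks, the output of block $b$ carries at most $nI_Y$ bits about $j_b$, and it permits decoding of $j''$ given $j'$. It therefore carries at most $n\delta I_Y+o(n)$ bits about $j'$.

At least $n(1-\delta)R_{2e}$ message bits lie in $j'$. By Markov's inequality, some codebook has vanishing error probability and leaks at most $3n\delta I_Y+o(n)$ bits per block about them. Letting $n\to\infty$, $N\to\infty$ and $\delta\to0$ completes the proof. ∎

## VI. Conclusions

We have determined how much noiseless cribbing delay the single-letter theory of the cognitive interference channel can tolerate. With no delay, the capacity-equivocation region is the known one with the added constraint $R_1\le H(X_1)$. With any fixed positive delay, no finite-letter formula with bounded auxiliary alphabets holds for all channels, whether one requires (a) perfect secrecy, (b) no secrecy, or (c) the full trade-off between rates and equivocation. Whether a single fixed channel can have a region with no such formula remains open.
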